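\documentclass[11pt]{article}

\usepackage[numbers,sort&compress]{natbib}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{booktabs}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbf{E}}

\title{A Short Proof of Efficiency for Online Conformal Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online conformal selection, a learner repeatedly picks one of $n$ selection rules and must succeed in a prescribed fraction of the rounds at low cost. Gollapudi, Kollias, Munagala and Sinop gave an algorithm that needs only bandit feedback, tracks the target rate on every input sequence, and has cost regret $O(\sqrt{nT\log(nT)})$ over $T$ i.i.d.\ rounds. Their proof is a Lyapunov-drift argument that accounts for the time the dual variable spends at its boundary. We prove the same theorem for the same algorithm, with explicit constants and without this accounting. Expanding a square and checking two signs removes both the dual dynamics and the boundary rule before any probability is used. What remains is the textbook analysis of upper confidence bounds for an unconstrained bandit.
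\end{abstract}

\section{Introduction}

A system that probes drivers, queries sensors or proposes labels usually needs just one of its choices to work, yet pays for all of them. Gollapudi, Kollias, Munagala and Sinop~\cite{GKMS} call this problem \emph{conformal selection} and model it as a bandit whose arms are selection rules. After playing an arm, the learner sees its cost and a bit $Y_t$ indicating success. Two \emph{boundary arms} are always available: selecting nothing is free and fails, while selecting everything costs $C_{\max}$ and succeeds.

There are two requirements. \emph{Adversarial validity} asks that the success rate approach a target $\phi$ on every input sequence. \emph{Stochastic efficiency} asks that, on i.i.d.\ inputs, the average cost be nearly as low as that of the cheapest mixture of arms with success probability at least $\phi$. The algorithm of~\cite{GKMS} meets both. It maintains a price $\lambda_t$ for success using the Adaptive Conformal Inference (ACI) update~\cite{GC},
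\[
\lambda_{t+1}=\lambda_t+\eta(\phi-Y_t).
\]
It chooses arms by upper confidence bounds (UCB) while the price lies in $(0,\Lambda)$, where $\Lambda=C_{\max}/(1-\phi)$, and plays a boundary arm otherwise. Validity is then immediate. Efficiency is the main theorem of~\cite{GKMS}, and its apparent difficulty is that the forced boundary plays can be frequent and suboptimal.

\paragraph{Proof Idea.} Charge the learner its cost plus $\lambda_t(\phi-Y_t)$ in round $t$, and call this the \emph{priced cost}. The priced costs of the two boundary arms are exactly
\[
\phi\lambda_t \qquad\text{and}\qquad (1-\phi)(\Lambda-\lambda_t).
\]
So a boundary arm is forced precisely when its priced cost is nonpositive. These rounds can be deleted from any upper bound, however many there are and whether or not a better arm was available. Moreover, because a square is nonnegative, the total cost exceeds the total priced cost by at most $\eta T/2$. The problem thus becomes an unconstrained bandit with bounded losses.

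\subsection{Our Contributions}

\paragraph{A simpler efficiency proof.} In Section~\ref{sec:eff} we prove the regret bound of~\cite[Theorem~2]{GKMS} in full. The algorithm, the benchmark and the dependence on every parameter are unchanged. All reasoning about the dual update and the boundary rule sits in one deterministic inequality, Lemma~\ref{lem:main}, whose proof takes a few lines. The stochastic part has no drift computation, no count of boundary rounds and no boundary cases. Table~\ref{tab:compare} compares the two proofs.

\paragraph{A consequence for contexts.} Lemma~\ref{lem:main} does not depend on how arms are chosen away from the boundary. In Section~\ref{sec:inst} we use this to handle i.i.d.\ contexts with a finite policy class, a case of the contextual extension asked for in~\cite{GKMS}.

\begin{table}[t]
\centering
\small
\caption{The two proofs of stochastic efficiency.}
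\label{tab:compare}
\begin{tabular}{p{0.2\textwidth}p{0.4\textwidth}p{0.29\textwidth}}
\toprule
\textbf{Component} & \textbf{Proof in~\cite{GKMS}} & \textbf{This paper}\\
\midrule
Dual update & Conditional drift of $\lambda_t^2$, divided between two sets of rounds & One identity, true on every input\\[3pt]
$\lambda_t\ge\Lambda$ & Expected number of rounds is carried through the drift bound and the regret bound, then cancelled & Deleted by sign\\[3pt]
$\lambda_t\le 0$ & Separate case of the UCB argument & Deleted by sign\\[3pt]
$0<\lambda_t<\Lambda$ & UCB argument & UCB argument\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Work}

The model, the algorithm and Theorems~\ref{thm:valid} and~\ref{thm:main} are due to~\cite{GKMS}, and theirs is the only earlier proof of Theorem~\ref{thm:main} that we know. That proof already settles the lower boundary by a sign check, and its final cancellation rests on the equality $C_{\max}=(1-\phi)\Lambda$. Our contribution is to use this equality round by round on realized costs, which separates the boundary rule from the stochastic analysis.

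Keeping an unprojected update bounded by means of trivial prediction sets goes back to Gibbs and Cand\`es~\cite{GC}, and Lekeufack et al.~\cite{Lek} extend the idea to general safe decisions. More recently, Yeh et al.~\cite{Yeh} combine long-run risk control with regret against a fixed decision, using gradient or full-function feedback rather than bandit feedback.

Constrained bandits are commonly analyzed either by Lyapunov drift~\cite{Neely,Cayci,GuoLiu} or by the regret of a projected dual update~\cite{Efroni}; Zhou and Ji~\cite{ZhouJi} compare the two methods. Our use of a square is not new. Inequality~\eqref{eq:square} is the regret bound of online gradient descent against the point $0$~\cite{Zink}, and is the pathwise counterpart of the drift inequality in~\cite{GKMS}. Passing Lagrangian losses to an unconstrained learner is also a known device~\cite{Immorlica,Slivkins}. Finally, our UCB argument is the standard one~\cite{Auer}, and summing confidence widths in sorted order is borrowed from Russo and Van Roy~\cite{RVR}.

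\section{Conformal Selection under Bandit Feedback}

We first restate the model and algorithm of~\cite{GKMS}, and then prove their two guarantees.

\subsection{The Bandit Model}

Fix a target $\phi\in(0,1)$, a cost bound $C_{\max}\ge1$, a number of arms $n\ge2$ and a horizon $T\ge n$. The input in round $t$ consists of successes $\mathbf r_t\in\{0,1\}^n$ and costs $\mathbf c_t\in[0,C_{\max}]^n$. Without seeing them, the learner picks an arm $i_t$. It then observes only $Y_t=r_{i_t,t}$ and $c_{i_t,t}$. The two boundary arms are known in advance: in every round, $i_{\min}$ has success $0$ and cost $0$, and $i_{\max}$ has success $1$ and cost $C_{\max}$.

\subsection{The Primal-Dual ACI Algorithm}

The algorithm has parameters $\eta,\Lambda>0$. It spends the first $n-2$ rounds playing each non-boundary arm once, and sets $\lambda_{n-1}=0$. In each \emph{main round} $t=n-1,\dots,T$ it does the following.

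\begin{enumerate}
\item \textbf{Estimates.} Let $s_t(i)$ be the number of earlier plays of arm $i$, and let $\mu_t(i)$ and $\chi_t(i)$ be the average success and cost of those plays. For a boundary arm, use its known values and $s_t(i)=\infty$. Put
\[
\Delta_t(i)=\sqrt{\frac{2\ln(nT)}{s_t(i)}},\qquad
\bar R_t(i)=\mu_t(i)+\Delta_t(i),\qquad
\bar C_t(i)=\chi_t(i)-C_{\max}\Delta_t(i).
\]
\item \textbf{Selection.} Play $i_{\min}$ if $\lambda_t\le0$, and $i_{\max}$ if $\lambda_t\ge\Lambda$. Otherwise play any arm minimizing $\bar C_t(i)-\lambda_t\bar R_t(i)$.
\item \textbf{Update.} Set $\lambda_{t+1}=\lambda_t+\eta(\phi-Y_t)$.
\end{enumerate}

\subsection{Adversarial Validity}

We include the validity guarantee, with its usual proof, for completeness. The efficiency proof does not use it.

\begin{theorem}[\cite{GC,GKMS}]\label{thm:valid}
On every input sequence, the average of $Y_t$ over any $L$ consecutive main rounds is within $(\Lambda+2\eta)/(\eta L)$ of $\phi$.
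\end{theorem}

\begin{proof}
The price moves by at most $\eta$ per round. It rises when $\lambda_t\le0$ and falls when $\lambda_t\ge\Lambda$, so it stays in $[-\eta,\Lambda+\eta]$. The sum of $\eta(\phi-Y_t)$ over consecutive rounds is a difference of two prices, and so has absolute value at most $\Lambda+2\eta$.
\end{proof}

\subsection{Stochastic Efficiency}\label{sec:eff}

From now on $\Lambda=C_{\max}/(1-\phi)$. When the pairs $(\mathbf r_t,\mathbf c_t)$ are i.i.d., write $p_i=\E[r_{i,t}]$ and $\omega_i=\E[c_{i,t}]$. The benchmark is
\begin{equation}\label{eq:lp}
C^*=\min\Big\{\sum_i x_i\omega_i \;:\; x\text{ is a probability vector and }\sum_i x_ip_i\ge\phi\Big\}.
\end{equation}
This program is feasible because of $i_{\max}$, and $C^*\ge0$. Let $x^*$ be an optimal solution.

\begin{theorem}\label{thm:main}
On i.i.d.\ inputs, for every $\eta>0$, the Primal-Dual ACI algorithm satisfies
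\[
\E\Big[\sum_{t=1}^T(c_{i_t,t}-C^*)\Big]\le\frac{\eta T}{2}+n\Lambda+8\Lambda\sqrt{2nT\ln(nT)}.
\]
In particular, for $\eta=1/\sqrt T$ the regret is at most $\dfrac{13\,C_{\max}}{1-\phi}\sqrt{nT\ln(nT)}$.
\end{theorem}

The second statement is Theorem~2 of~\cite{GKMS} with an explicit constant.

\subsubsection{Proof of Theorem~\ref{thm:main}}

Define the priced cost of arm $i$ and the set of \emph{interior} rounds by
\[
\ell_t(i)=c_{i,t}+\lambda_t(\phi-r_{i,t}),\qquad
I=\{\text{main rounds } t:\ 0<\lambda_t<\Lambda\}.
\]

\begin{lemma}\label{lem:main}
On every input sequence, and whichever arms are played in the interior rounds,
\[
\sum_{t=n-1}^T c_{i_t,t}\le\frac{\eta T}{2}+\sum_{t\in I}\ell_t(i_t).
\]
\end{lemma}

\begin{proof}
Let $d_t=\phi-Y_t\in[-1,1]$, and let sums run over the main rounds. Since $\lambda_t=\eta\sum_{u<t}d_u$,
\begin{equation}\label{eq:square}
\sum_t\big(\ell_t(i_t)-c_{i_t,t}\big)
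=\eta\sum_{u<t}d_ud_t
=\frac\eta2\Big[\Big(\sum_t d_t\Big)^2-\sum_t d_t^2\Big]
\ge-\frac{\eta T}{2}.
\end{equation}
The terms $\ell_t(i_t)$ with $t\notin I$ can be dropped because they are nonpositive: they equal $\phi\lambda_t$ if $\lambda_t\le0$, and $(1-\phi)(\Lambda-\lambda_t)$ if $\lambda_t\ge\Lambda$.
\end{proof}

The rest is the usual UCB analysis. Let $\mathcal E$ be the event that
\[
|\mu_t(i)-p_i|\le\Delta_t(i)\qquad\text{and}\qquad|\chi_t(i)-\omega_i|\le C_{\max}\Delta_t(i)
\]
for all arms $i$ and all main rounds $t$.

\begin{claim}\label{claim:conc}
On i.i.d.\ inputs, $\Pr[\mathcal E^c]\le1/T$.
\end{claim}

\begin{proof}
Each input is independent of the past, so we may regard the successive observations of each arm as read from an i.i.d.\ list drawn in advance~\cite[Section~4.6]{LS}. By Hoeffding's inequality~\cite{Hoeffding}, an average of $s$ i.i.d.\ variables in $[0,1]$ is more than $\epsilon$ from its mean with probability at most $2e^{-2s\epsilon^2}$. Apply this with $\epsilon=\sqrt{2\ln(nT)/s}$ to the successes, and to the costs divided by $C_{\max}$, for every arm and every $s\le T$. A union bound gives $\Pr[\mathcal E^c]\le2nT\cdot2(nT)^{-4}\le1/T$.
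\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g_t(i)=\omega_i+\lambda_t(\phi-p_i)$. The pair $(i_t,\lambda_t)$ is independent of $(\mathbf r_t,\mathbf c_t)$ and determines whether $t\in I$. Hence $\E\sum_{t\in I}\ell_t(i_t)=\E\sum_{t\in I}g_t(i_t)$.

Fix $t\in I$. The arm $i_t$ minimizes $\bar g_t(i)=\bar C_t(i)+\lambda_t(\phi-\bar R_t(i))$. On $\mathcal E$, every arm satisfies
\[
0\le g_t(i)-\bar g_t(i)\le2(C_{\max}+\lambda_t)\Delta_t(i)\le4\Lambda\Delta_t(i).
\]
Therefore, on $\mathcal E$,
\begin{equation}\label{eq:round}
g_t(i_t)-4\Lambda\Delta_t(i_t)\;\le\;\bar g_t(i_t)\;\le\;\min_i g_t(i)\;\le\;\sum_i x_i^*g_t(i)\;\le\;C^*,
\end{equation}
where the last step uses $\lambda_t>0$ and $\sum_i x_i^*p_i\ge\phi$. Off $\mathcal E$ we use $g_t(i_t)\le C_{\max}+\phi\Lambda=\Lambda$.

Each finite value occurs among the counts $s_t(i_t)$ at most once per arm, so the $k$-th smallest count is at least $k/n$. Thus
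\begin{equation}\label{eq:widths}
\sum_{t\in I}\Delta_t(i_t)\le\sum_{k=1}^T\sqrt{\frac{2n\ln(nT)}{k}}\le2\sqrt{2nT\ln(nT)}.
\end{equation}
The first $n-2$ rounds cost at most $C_{\max}\le\Lambda$ each, and $|I|\,C^*\le TC^*$. Lemma~\ref{lem:main}, \eqref{eq:round} and~\eqref{eq:widths} now give
\[
\E\sum_{t=1}^T c_{i_t,t}\le(n-2)\Lambda+\frac{\eta T}{2}+TC^*+8\Lambda\sqrt{2nT\ln(nT)}+\Lambda T\Pr[\mathcal E^c].
\]
The last term is at most $\Lambda$ by Claim~\ref{claim:conc}, which proves the first statement. The second follows from $\Lambda\ge1$, $n\le\sqrt{nT}$, $\ln(nT)\ge1$ and $\frac12+1+8\sqrt2<13$.
\end{proof}

\subsection{Instantiations: Thresholds, Intervals and Contexts}\label{sec:inst}

The bounds of $\widetilde O(T^{2/3})$ for score thresholds and $\widetilde O(T^{3/4})$ for intervals in~\cite{GKMS} come from applying Theorem~\ref{thm:main} to a grid of arms, so their derivations are unaffected. We add one instantiation that uses Lemma~\ref{lem:main} directly.

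Suppose the learner sees a context $z_t$ before choosing its arm. Let $\Pi$ be a finite set of policies mapping contexts to arms, including the two constant boundary policies. When the triples $(z_t,\mathbf r_t,\mathbf c_t)$ are i.i.d., let $C^*_\Pi$ be the value of~\eqref{eq:lp} with policies in place of arms.

We use the Exp4 algorithm~\cite{Exp4}, whose guarantee is as follows~\cite[Theorem~4.2]{BCB}. Given bandit feedback on losses in $[0,1]$, which may depend on earlier rounds, its expected total loss over $T$ rounds exceeds that of any fixed $\pi\in\Pi$ by at most $\sqrt{2nT\ln|\Pi|}$.

\begin{corollary}[Conformal Selection with Contexts]
For every $\eta>0$, there is an algorithm that has the validity guarantee of Theorem~\ref{thm:valid} on every input and, on i.i.d.\ inputs, has expected regret at most $\eta T/2+2\Lambda\sqrt{2nT\ln|\Pi|}$ against $C^*_\Pi$.
\end{corollary}

\begin{proof}
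Make every round a main round, starting from $\lambda_1=0$, and keep the update and the boundary rule. For $t\in I$, play the arm proposed by Exp4, with losses $(\ell_t(i)+\Lambda)/(2\Lambda)\in[0,1]$. For $t\notin I$, ignore its proposal and give every arm loss $0$. The proofs of Theorem~\ref{thm:valid} and Lemma~\ref{lem:main} apply unchanged. For each $\pi\in\Pi$, the Exp4 guarantee gives
\[
\E\sum_{t\in I}\ell_t(i_t)\le\E\sum_{t\in I}\ell_t(\pi(z_t))+2\Lambda\sqrt{2nT\ln|\Pi|}.
\]
Average this over an optimal mixture of policies. The price $\lambda_t$ is independent of $(z_t,\mathbf r_t,\mathbf c_t)$ and is positive for $t\in I$, so the first term on the right averages to at most $TC^*_\Pi$. Now apply Lemma~\ref{lem:main}.
\end{proof}

\section{Conclusion}

Lemma~\ref{lem:main} reduces efficient conformal selection to an unconstrained bandit problem, and this suggests two questions. First, the factor $1/(1-\phi)$ enters our bound only through the range of the priced costs. How far can it be reduced by a variance-sensitive learner in the interior rounds? Second, identity~\eqref{eq:square} also holds for a vector of prices. Which boundary actions suffice to maintain several validity constraints at once?

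\end{document}
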